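# The statistical cost of stationarity in deep learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many examples are needed, in the worst case, to find an $\epsilon$-stationary point of the cross-entropy loss of a feedforward network without substantially increasing the loss. With $\ell$ hidden layers the answer is $\epsilon^{-2\ell-2}$, up to logarithms. The lower bound is information-theoretic. It holds for width-one tanh networks with polynomially bounded weights, and for bias-free ReLU and linear networks of every width with weights of size $O(1/\epsilon)$. For smooth activations, gradient descent attains it. Hence no relaxation of smoothness satisfied by all feedforward networks can give a stochastic convergence rate for this task whose exponent is independent of depth.

## 1. Introduction

The basic guarantee of stochastic nonconvex optimization is that about $\epsilon^{-4}$ examples suffice to reach a point where the gradient has norm at most $\epsilon$. Its classical proof requires a bounded Hessian, which the loss of a neural network does not have. Zhang-He-Sra-Jadbabaie [20] proposed $(L_0,L_1)$-smoothness as a substitute. Under that condition and suitable noise bounds, the guarantee has been recovered for clipped SGD, AdaGrad-Norm and Adam [7, 12, 20].

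Cooper [4] showed that deep feedforward networks are not $(L_0,L_1)$-smooth, and suggested two ways forward. One could look for a different condition, or for regions of the landscape on which the condition holds. Both raise a prior question: is the guarantee itself true for neural networks?

We show that it is not, and we find the rate that replaces it. Let $n(\epsilon,R)$ be the number of examples that the best algorithm needs to find a parameter vector of norm at most $R$ whose population gradient has norm at most $\epsilon$ and whose loss exceeds the initial loss by at most a fixed slack. The algorithm may use unlimited computation. Definition 2 gives the details. The upper bound below holds for every initial point and slack, and each lower bound holds for a suitable choice of these, independent of $\epsilon$.

Our **first contribution** is a lower bound for a smooth network of the kind studied in [4].

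**Theorem** *[Theorem 9] For the tanh network with $\ell\ge1$ hidden layers of width one and two classes, and for all $\epsilon>0$ and $R\ge2$,*
$$n(\epsilon,R)\ \ge\ c\,\epsilon^{-2\ell-2}/\log^{4\ell}R .$$

Our **second contribution** is to show that the same exponent occurs at every width.

**Theorem** *[Theorems 13 and 14] Consider any bias-free ReLU, leaky ReLU or linear network with $\ell\ge1$ hidden layers of arbitrary widths, and let $\epsilon$ be small. With three classes, for every constant $B\ge1$,*
$$n(\epsilon,B/\epsilon)\ \ge\ c\,\epsilon^{-2\ell-2}/\log^{4\ell}(1/\epsilon).$$
*With two or more classes and no bound on the weights, $n(\epsilon,\infty)\ge c\,\epsilon^{-\ell-1}/\log^{2\ell+2}(1/\epsilon)$.*

Our **third contribution** is a matching upper bound.

**Theorem** *[Theorem 15] For every feedforward network with $\ell$ hidden layers satisfying Assumption 1 or 2, there is a constant $B$, depending only on a bound for the initial loss, such that for small $\epsilon$*
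$$n(\epsilon,B/\epsilon)\ \le\ C\,\epsilon^{-2\ell-2}\log(1/\epsilon).$$
*Under Assumption 1, gradient descent on the training loss achieves this bound.*

Thus the rate $\epsilon^{-4}$ is impossible from two hidden layers onward, and each further layer costs another factor $\epsilon^{-2}$. We also prove a version for finite training sets (Corollary 10), and exhibit an entire sublevel set on which a small gradient forces a large Hessian (Theorem 11).

Section 2 discusses earlier work and states the problem, and Section 3 explains the strategy. Appendix A contains background, Appendix B the central derivative estimates, and Appendices C, D and E the proofs of the main results.

## 2. Related work

**Definition 1 (see [20])** *A twice differentiable function $L$ is $(L_0,L_1)$-smooth if its Hessian satisfies $\|\mathbf HL(\rho)\|\le L_0+L_1\|\nabla L(\rho)\|$ for all $\rho$.*

Li-Qian-Tian-Rakhlin-Jadbabaie [11] allow a general function of the gradient norm on the right. Patel-Zhang-Tian [15] gave two networks that violate Definition 1, and Cooper [4] showed that violation is the rule for $\ell\ge2$. Alimisis-Islamov-Lucchi [1] showed that it can persist under weight decay or balancedness. Flynn-Kagawa-Yousefian-Park-Luo-Kim [8] gave a network that violates every condition of the type in [11], and proved convergence for a rescaled, Riemannian gradient norm. These counterexamples refute hypotheses, and leave open whether the usual rate can be reached in some other way.

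The closest positive result is due to Mu-Klabjan [14]. They bound the curvature of a feedforward network by a polynomial in its parameters, and deduce that full-batch gradient descent makes the training gradient small in $O(\epsilon^{-2\ell-2})$ steps. They ask whether the dependence on depth is fundamental. Our results show that it is, for methods that learn from examples. We do not prove a lower bound on full-batch iterations. The optimization half of our upper bound is a version of their argument, and the statistical half is a uniform convergence argument of the kind used by Mei-Bai-Montanari [13].

Carmon-Duchi-Hinder-Sidford [3] and Arjevani-Carmon-Duchi-Foster-Srebro-Woodworth [2] proved oracle lower bounds of order $\epsilon^{-2}$ and $\epsilon^{-4}$, using functions constructed for that purpose. Foster-Sekhari-Shamir-Srebro-Sridharan-Woodworth [9] obtained a sample lower bound of order $\epsilon^{-2}$ by a reduction from estimation. We use the same kind of reduction, and the new ingredient is that a network amplifies the required accuracy once per layer. Shamir [17] showed that gradient descent can need time exponential in the depth on width-one linear networks. That result concerns one algorithm and its initialization.

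We also borrow the Koebe principle from one-dimensional dynamics [5], and the layerwise Euler identity for homogeneous networks, as used by Du-Hu-Lee [6].

### 2.1. Assumptions

Inputs always lie in the unit ball. For a distribution $P$ of examples, $L_P$ denotes the expected cross-entropy loss. We consider two kinds of networks.

**Assumption 1** *The activation $\sigma$ is $C^2$, and $\sigma'$ and $\sigma''$ are bounded. Biases may be present or absent.*

**Assumption 2** *The activation is $\sigma(u)=\max(u,\alpha u)$ for some $\alpha\in[0,1]$, and there are no biases.*

Under Assumption 2, $\|\nabla L_P\|$ means the least norm of a Clarke subgradient.

**Definition 2** *Fix a network, an initial point $\rho_0$, a slack $\gamma\in(0,1]$ and a number $\Delta\ge1$. A parameter vector $\rho$ is an $(\epsilon,R)$-solution for $P$ if*
$$\|\nabla L_P(\rho)\|\le\epsilon,\qquad L_P(\rho)\le L_P(\rho_0)+\gamma,\qquad \|\rho\|\le R .$$
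*An algorithm is any randomized map from samples to parameter vectors. We let $n(\epsilon,R)$ be the least $n\ge1$ for which some algorithm, given $n$ independent examples from any $P$ with $L_P(\rho_0)\le\Delta$, returns an $(\epsilon,R)$-solution with probability at least $2/3$.*

**Remark 3** *The second condition asks for approximate descent. Some condition of this kind is needed, since zero weights and a fitted output bias give a stationary point for every $P$. The third condition is mild for tanh networks. There the gradient in one layer is bounded by a constant times the product of the norms of the later layers. By downward induction, the iterates of SGD are bounded by a polynomial in the sum of the step sizes, so this condition costs only logarithms in Theorem 9. The same holds for methods whose updates are bounded by a multiple of the step size.*

## 3. Roadmap

The argument of [4] follows one ray in parameter space, along which a single layer becomes large. An algorithm is free to avoid that ray. We therefore construct data for which every acceptable point has many large layers.

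Half of the data lie at distances $2^{-k}$ from the origin, with mass of order $k^{-2}$ at scale $k$. However steep the network already is, it gains from being steeper: if its slope is $S$, doubling the slope reduces the loss by about $1/\log^2S$. Any layer can supply this factor. For a layer of gain $\Gamma$, the necessary change of parameters has length about $\Gamma$. So the gradient can be as small as $\epsilon$ only if each of $\ell$ successive gains is at least about $1/\epsilon$.

The other half of the data lie at one input, whose label is a coin of unknown bias $p$. The gains multiply, so the output at that input has a parameter derivative of size $\epsilon^{-\ell}$. A given parameter vector can then be $\epsilon$-stationary only for $p$ in an interval of length about $\epsilon^{\ell+1}$. Locating $p$ this accurately takes $\epsilon^{-2\ell-2}$ tosses.

The main difficulty is to exclude other ways of making the gradient small, such as saturating a unit or letting examples cancel. For tanh networks we find, in each layer, a direction that harms no example and remains effective under saturation. For ReLU networks we use homogeneity.

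## 4. Conclusion

The worst-case sample complexity of stationarity for cross-entropy networks with $\ell$ hidden layers has exponent $2\ell+2$. The obstruction is closely tied to the one found in [4]. At an input with a noisy label, the squared parameter derivative of the output enters both the Hessian and the variance of the stochastic gradient, so smoothness bounds and noise bounds fail together. A rate independent of depth must restrict the data or the architecture, or change the goal, for instance by rescaling the gradient as in [8].

Our constants depend on the architecture. We have not determined the exponent for each individual wide network with biases, for ReLU networks with unrestricted weights, or for $L2$ loss.

## 5. Broader Impacts

This work is theoretical. Its lower bounds concern a stopping criterion on worst-case data, and do not say that accurate prediction needs this many examples.

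## Appendix A. Background and notation

### A.1. Notation

A parameter vector $\rho\in\mathbb R^d$ lists the weights $M^i$ and biases $b^i$ for $1\le i\le\ell+1$. The network computes
$$h_0=x,\qquad z_i=M^ih_{i-1}+b^i,\qquad h_i=\sigma(z_i),\qquad f_\rho(x)=z_{\ell+1}.$$
Its loss on an example $(x,y)$ is $\log\sum_je^{[f_\rho(x)]_j}-[f_\rho(x)]_y$. Parameter vectors and gradients carry the Euclidean norm, and Hessians the operator norm.

The positive constants $c,C$ may change from line to line. They may depend on the network and on $\rho_0,\gamma,\Delta,B$, but not on $\epsilon$, $R$, $n$, the distribution or the algorithm.

### A.2. Distortion

The following is a form of the Koebe principle [5, Chapter IV]. We include its short proof.

**Lemma 4** *Let $g:\mathbb R\to\mathbb R$ be a composition of copies of $\tanh$ and nonconstant affine maps, whose range contains $[v-a,v+a]$. Then $\psi=|g'\circ g^{-1}|^{1/2}$ is concave, and on the range of $g$*
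$$|\psi'(v)|\le\frac{\psi(v)}a,\qquad 1-\frac{|t|}a\le\frac{\psi(v+t)}{\psi(v)}\le1+\frac{|t|}a .$$
*In particular, $|g'|$ varies by a factor of at most $9$ on $g^{-1}([v-a/2,v+a/2])$.*

**Proof** The Schwarzian derivative $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$ is $0$ for affine maps and $-2$ for $\tanh$. It satisfies $\mathcal S(g_1\circ g_2)=(\mathcal Sg_1\circ g_2)(g_2')^2+\mathcal Sg_2$, so $\mathcal Sg\le0$. Differentiating $g'=\pm\psi(g)^2$ twice gives $\mathcal Sg=2(\psi^3\psi'')\circ g$. Hence $\psi$ is concave.

The tangent line to $\psi$ at $v$ lies above $\psi$, so it is positive at $v\pm a$. This gives the bound on $\psi'(v)$ and the upper bound. For $|t|\le a$, the lower bound follows by comparing $\psi$ with its chords from $v$ to $v\pm a$. For larger $|t|$ it is trivial. ■

### A.3. Estimating a coin

**Lemma 5** *Let $I\subset[0.45,0.55]$ be an interval, and let $(P_p)_{p\in I}$ be distributions of the following form. With probability $1/2$ the input is a fixed point $x_0$, and its label takes one value with probability $p$ and another with probability $1-p$. Otherwise the input differs from $x_0$, and the law of the example does not depend on $p$.*

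*Suppose each $\rho$ is a solution for a set of $p\in I$ of diameter at most $w$. If $p$ is uniform on $I$, then any algorithm using $n\ge1$ examples returns a solution with probability at most $Cw\sqrt n/|I|$.*

**Proof** Condition on the number $m$ of examples at $x_0$, whose law does not depend on $p$. Given also the number $j$ of them with the first label, the output has a law $\nu_j$ that does not depend on $p$. For $p\in I$, each binomial probability is at most $C/\sqrt{m+1}$. By Fubini's theorem, the probability of success is at most
$$\frac{C}{|I|\sqrt{m+1}}\sum_{j=0}^m\int\big|\{p\in I:\rho\text{ is a solution for }P_p\}\big|\,d\nu_j(\rho)\le\frac{Cw\sqrt{m+1}}{|I|}.\qquad\blacksquare$$

## Appendix B. Derivatives of a tanh network on a sublevel set

Consider the tanh network with scalar input, $\ell\ge1$ hidden layers of width one, and classes $y=\pm1$. Let $f$ be the difference of the two logits. The loss of an example is $\lambda(yf(x))$, where $\lambda(u)=\log(1+e^{-u})$, and
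$$z_1=w_1x+b_1,\qquad z_{i+1}=w_{i+1}\tanh z_i+b_{i+1},\qquad f=z_{\ell+1}.$$
Here $w_{\ell+1}$ and $b_{\ell+1}$ are differences between the two output rows, and we vary them by varying the first row.

For $p\in[0.45,0.55]$ and $\mu_k=1/(k(k+1))$, define $P_p$ as follows.

- With probability $1/2$, the input is $0$, and the label is $+1$ with conditional probability $p$.
- For each $k\ge1$, the examples $(2^{-k},+1)$ and $(-2^{-k},-1)$ each have probability $\mu_k/4$.

Write $L_p$ for its loss. Throughout this appendix we fix $R\ge2$ and a parameter vector with
$$L_p(\rho)\le0.4,\qquad\|\rho\|\le R.\tag{1}$$
Then $|f'|\le2R^{\ell+1}$. Put $v=f(0)$ and $K=\lceil(\ell+1)\log_2R\rceil+6$. The only properties of the nonnegative weights $\mu_k$ that we use are
$$\sum_k\mu_k=1,\qquad\mu_k\ge\frac1{4k^2}\quad\text{for }k\le K.\tag{2}$$

We first show that the origin lies inside the transition between the classes.

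**Lemma 6** *The function $f$ is strictly increasing, $|v|\le2$, $f(-1/2)<v-1/5$ and $f(1/2)>v+1/5$.*

**Proof** The examples at the origin contribute at least $0.225|v|$ to the loss, so $|v|\le2$.

Suppose that $f(-2^{-k})\ge v-1/5$ for all $k$. Since $\lambda$ is decreasing and $1$-Lipschitz,
$$L_p(\rho)\ge\frac p2\lambda(v)+\Big(\frac{1-p}2+\frac14\Big)\lambda(-v)-\frac1{20}\ge\frac34H\Big(\frac{2p}3\Big)-\frac1{20},$$
where $H$ is the binary entropy in nats. Now $H(2p/3)\ge H(0.3)>0.61$, so the right side exceeds $0.4$. This contradicts (1). Hence $f(-2^{-k})<v-1/5$ for some $k$. By symmetry, $f(2^{-k'})>v+1/5$ for some $k'$. Since $f$ is either constant or strictly monotone, the lemma follows. ■

In particular, no $w_i$ vanishes. For $2\le i\le\ell+1$, let $g_i$ be the part of the network after $z_i$, so that $f=g_i\circ z_i$. Define
$$E_i(x)=g_i'(z_i(x))\,\big(z_i(x)-z_i(0)\big).$$

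**Lemma 7** *The quantity $E_i(x)$ has the sign of $x$. On each side of the origin there is a point $x=\pm2^{-k}$, with $1\le k\le K$, at which $|f(x)|\le3$ and $|E_i(x)|\ge1/1620$.*

**Proof** By the mean value theorem, for some $\zeta$ between $z_i(0)$ and $z_i(x)$,
$$E_i(x)=\frac{g_i'(z_i(x))}{g_i'(\zeta)}\,(f(x)-v).\tag{3}$$
The ratio is positive, which gives the first claim.

The two sides are symmetric, so consider $x>0$. By Lemma 6 there is $x_*\in(0,1/2)$ with $f(x_*)=v+1/10$. The bound on $f'$ gives $x_*\ge R^{-\ell-1}/20$. Choose $x=2^{-k}\in(x_*/2,x_*]$. Then $k\le K$ and $|f(x)|\le3$.

The ranges of $f$ and $g_i$ contain $[v-1/5,v+1/5]$. By Lemma 4, $f'$ varies by a factor of at most $9$ on $[0,x_*]$. Therefore
$$f(x)-v\ge\frac{x_*}2\cdot\frac19\cdot\frac1{10x_*}=\frac1{180}.$$
By Lemma 4 applied to $g_i$, the ratio in (3) is at least $1/9$. ■

For $1\le i\le\ell$, define the gain
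$$\Gamma_i=|w_{i+1}|\,\big(1-\tanh^2z_i(0)\big).$$
The chain rule gives
$$J:=\Big|\frac{\partial f(0)}{\partial b_1}\Big|=\Gamma_1\cdots\Gamma_\ell.\tag{4}$$
A large weight need not give a large gain, because the unit may be saturated. The next lemma bounds the gain itself.

**Lemma 8** *There is a constant $c_0>0$, depending only on $\ell$, such that for $1\le i\le\ell$*
$$(1+2\Gamma_i)\,\|\nabla L_p(\rho)\|\ge\frac{3c_0}{\log^2R}.$$
*Consequently, if $\|\nabla L_p(\rho)\|\le\epsilon$ and $T:=c_0/(\epsilon\log^2R)\ge1$, then $\Gamma_i\ge T$ for every $i$.*

**Proof** Write $h=\tanh z_i(x)$ and $\bar h=\tanh z_i(0)$, and choose $s\in\{\pm1\}$ with $s\bar h=|\bar h|$. Let $V$ be the direction in parameter space whose only nonzero components are
$$\dot b_i=-s,\qquad\dot w_{i+1}=w_{i+1}(1-|\bar h|),\qquad\dot b_{i+1}=s\,w_{i+1}(1-|\bar h|).$$
Since $1-|\bar h|\le1-\bar h^2$, we have $\|V\|\le1+2\Gamma_i$. Differentiating along $V$ gives
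$$\dot z_{i+1}(x)=w_{i+1}\big[-s(1-h^2)+(1-s\bar h)(h+s)\big]=w_{i+1}(h-\bar h)(1+sh).$$
Hence $\dot f(x)=(1+sh)\,E_{i+1}(x)$.

This vanishes at the origin and has the sign of $x$ elsewhere. So no example has its loss increased to first order, and
$$-\langle\nabla L_p(\rho),V\rangle=\mathbb E\Big[\,|\lambda'(yf(x))|\,(1+sh)\,|E_{i+1}(x)|\,\Big].$$
Because $h$ is monotone in $x$, on one side of the origin we have $sh\ge s\bar h\ge0$. Keep only the example that Lemma 7 supplies on that side. By (2), its contribution is at least
$$\frac1{16K^2}\cdot\frac1{1+e^3}\cdot\frac1{1620}.$$
Since $K\le C\log R$, the first claim follows. It gives $\Gamma_i\ge(3T-1)/2$, which is at least $T$ when $T\ge1$. ■

## Appendix C. Lower bounds, tanh networks

Take all biases zero and all $w_i$ equal to a large positive number. As that number grows, $L_p$ tends to $\frac12\log2<0.35$, uniformly in $p$. Fix such a point $\rho_0$ with $L_p(\rho_0)\le0.35$, and let $\gamma=0.05$. Every $(\epsilon,R)$-solution for $P_p$ then satisfies (1).

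**Theorem 9** *Let $\epsilon>0$, $R\ge2$ and $n\ge1$, and let $p$ be uniform on $[0.45,0.55]$. Any algorithm given $n$ examples from $P_p$ returns an $(\epsilon,R)$-solution with probability at most*
$$C\sqrt n\,\epsilon^{\ell+1}\log^{2\ell}R .$$
*In particular, $n(\epsilon,R)\ge c\,\epsilon^{-2\ell-2}/\log^{4\ell}R$.*

**Proof** Suppose $\rho$ is a solution for both $p$ and $p'$. Since $\lambda(v)-\lambda(-v)=-v$,
$$\nabla L_p(\rho)-\nabla L_{p'}(\rho)=-\frac{p-p'}2\,\nabla_\rho f(0).$$
We claim that $\|\nabla_\rho f(0)\|\ge T^\ell$. For $T\ge1$ this follows from (4) and Lemma 8. For $T<1$ it follows from $\partial f(0)/\partial b_{\ell+1}=1$. Therefore
$$|p-p'|\le4\epsilon T^{-\ell}=C\epsilon^{\ell+1}\log^{2\ell}R.\tag{5}$$
Lemma 5 completes the proof. ■

The same estimate applies to the mean loss on a finite training set.

**Corollary 10** *Let $N\ge4K(K+1)$ be even. There is a random training set of $2N$ examples with the following property. Any algorithm that reads at most $N/2$ labels, chosen adaptively, returns an $(\epsilon,R)$-solution for the training loss with probability at most*
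$$C\big(N^{-1/2}+\sqrt N\,\epsilon^{\ell+1}\log^{2\ell}R\big).$$

**Proof** Place $N$ examples at the origin, with independent fair labels. Place $N/2$ examples on each side, labeled by their sign. Of these, put $\lfloor N/(2k(k+1))\rfloor$ at distance $2^{-k}$ for $2\le k\le K$, and the rest at distance $1/2$.

The resulting weights satisfy (2). Mass has moved only to the points $\pm1/2$, where $\rho_0$ has least loss, so the loss at $\rho_0$ is still at most $0.35$. The role of $p$ is played by the fraction $\hat p$ of positive labels at the origin, which lies in $[0.45,0.55]$ except with probability $2e^{-N/200}$.

Condition on the labels read and on the output. Then $N\hat p$ is a constant plus a fair binomial variable with at least $N/2$ trials, so it takes each value with probability at most $C/\sqrt N$. By (5), the output is a solution for at most $1+CN\epsilon^{\ell+1}\log^{2\ell}R$ of the values with $\hat p\in[0.45,0.55]$. ■

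We now return to the Hessian. On this sublevel set, the relation proposed in Definition 1 is reversed.

**Theorem 11** *At every $\rho$ with $L_p(\rho)\le0.4$,*
$$\|\mathbf HL_p(\rho)\|\cdot\|\nabla L_p(\rho)\|^{2\ell}\ge\frac{c}{\log^{4\ell}(2+\|\rho\|)} .$$

**Proof** Take $R=2+\|\rho\|$ and $\epsilon=\|\nabla L_p(\rho)\|$, which is positive by Lemma 8. We must show that $\|\mathbf HL_p\|\ge cT^{2\ell}$. The second derivative in $b_{\ell+1}$ is at least $\frac12\lambda''(2)>\frac1{20}$. So we may assume $T\ge1800$.

We have $\tanh'(z+u)\ge e^{-2|u|}\tanh'(z)$. Hence if the range of $z_i$ contains $z_i(0)+[-1,1]$, the range of $z_{i+1}$ contains $z_{i+1}(0)+[-\Gamma_i/3,\Gamma_i/3]$. The range of $z_1$ is $\mathbb R$, and each $\Gamma_i\ge1800$. By induction, Lemma 4 applies to $f$ with $a=600$.

For any example, $t=f(x)-v$ satisfies $yt\ge0$. Concavity of $\psi$ gives $y\psi'(v+t)\le\psi(v)/600$. Since $f''=2(\psi^3\psi')\circ f$,
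$$yf''(x)\le\frac{\psi(v)^4}{300}\Big(1+\frac{|t|}{600}\Big)^3\le\frac{f'(0)^2e^{|t|}}{300}.$$
Also $|\lambda'(yf(x))|\le e^{2-|t|}$. Differentiation in $b_1$ is $w_1^{-1}$ times differentiation in $x$, so
$$\frac{\partial^2L_p}{\partial b_1^2}=\frac1{w_1^2}\,\mathbb E\big[\lambda''(yf)f'^2-|\lambda'(yf)|\,yf''\big]\ge\Big(\frac1{20}-\frac{e^2}{300}\Big)J^2\ge\frac{T^{2\ell}}{40}.\qquad\blacksquare$$

## Appendix D. Lower bounds, ReLU and linear networks

We now work under Assumption 2, with $\ell\ge1$ and arbitrary input dimension and widths. All inputs have the form $te_1$ with $0<t\le1$. By homogeneity $f_\rho(te_1)=tF$, where $F=f_\rho(e_1)$. So the loss has the form $\Phi(F)$ for a smooth function $\Phi$. In this appendix, $z_i$ and $h_i$ are evaluated at the input $e_1$.

**Lemma 12** *Let $m=-\langle\nabla\Phi(F),F\rangle$. If the loss has a Clarke subgradient of norm at most $\epsilon$ at $\rho$, then*
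$$\|\nabla\Phi(F)\|\,\|h_\ell\|\le\epsilon,\qquad\|h_\ell\|\ge(c|m|/\epsilon)^\ell .$$

**Proof** Near $\rho$, the loss is a continuous selection of the smooth functions $\Phi(M^{\ell+1}D_\ell M^\ell\cdots D_1M^1e_1)$. Here $D_i$ is diagonal, with entry $1$ where $z_i>0$, entry $\alpha$ where $z_i<0$, and either value where $z_i=0$. Every Clarke subgradient of such a selection is a convex combination of the gradients of these functions [16, Proposition 4.3.1].

For each of them, the block of the gradient corresponding to $M^i$ is $\delta_ih_{i-1}^T$, where
$$\delta_{\ell+1}=\nabla\Phi(F),\qquad\delta_i=D_i(M^{i+1})^T\delta_{i+1}.$$
It follows that $\langle\delta_i,z_i\rangle=\langle\delta_{i+1},z_{i+1}\rangle=-m$ for $i\le\ell$. If $\alpha=0$, then $\delta_i$ vanishes where $z_i<0$. The form of the blocks and these two properties are preserved by convex combinations.

The last block gives the first inequality. For $i\le\ell$ we have $\|\delta_i\|\|h_i\|\ge c|m|$. If $\alpha=0$ this holds because $\langle\delta_i,h_i\rangle=-m$, and if $\alpha>0$ it holds because $\|h_i\|\ge\alpha\|z_i\|$. Together with $\|\delta_i\|\|h_{i-1}\|\le\epsilon$, this yields $\epsilon\|h_i\|\ge c|m|\,\|h_{i-1}\|$. Iterate, starting from $\|h_0\|=1$. ■

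**Theorem 13** *Suppose there are three classes. For every $B\ge1$ there are $\rho_0$ and $\gamma$ such that, for small $\epsilon$,*
$$n(\epsilon,B/\epsilon)\ge c\,\epsilon^{-2\ell-2}/\log^{4\ell}(1/\epsilon).$$

**Proof** With probability $1/2$, take $t=1$, with label $1$ or $2$ in proportions $p$ and $1-p$. With probability $1/(2k(k+1))$, for $k\ge1$, take $t=2^{-k}$, with labels $1$ and $2$ equally likely. Class $3$ never occurs. In terms of
$$u=\frac{F_1-F_2}2,\qquad S=\frac{F_1+F_2}2-F_3,$$
the loss is
$$\Phi_p=\mathbb E\log\big(2\cosh(tu)+e^{-tS}\big)-\big(p-\tfrac12\big)u .$$

If $S\ge3$ and $|u|\le2$, keep only the scale with $tS\in(1/2,1]$. This gives an absolute constant $c_1>0$ with
$$-S\,\partial_S\Phi_p=\mathbb E\,\frac{tSe^{-tS}}{2\cosh(tu)+e^{-tS}}\ge\frac{c_1}{\log^2S}.\tag{6}$$
Choose $S_0\ge3$ so that $4B/S\le c_1/(2\log^2S)$ for all $S\ge S_0$.

**The sublevel set.** The function $\Psi(S)=\mathbb E\log(2+e^{-tS})$ decreases strictly to $\log2$. Choose $\gamma\in(0,0.05]$ with $\log2+4\gamma<\Psi(S_0)$, and restrict $p$ to $I=[\frac12-\gamma,\frac12+\gamma]$. A single path through the network realizes any $F$. So we may choose $\rho_0$ with $u=0$ and loss at most $\log2+\gamma$.

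Let $\rho$ be an $(\epsilon,B/\epsilon)$-solution for some $p\in I$. Then $\Phi_p\le\log2+2\gamma<0.8$. Since $\Phi_p\ge0.45|u|$, we have $|u|\le2$. It follows that $\Psi(S)\le\Phi_p+2\gamma<\Psi(S_0)$, and so $S>S_0$.

**The size of the last hidden layer.** By Lemma 12 and $\|F\|\le(B/\epsilon)\|h_\ell\|$, we have $\|\nabla\Phi_p\|\|F\|\le B$. Now $|\partial_u\Phi_p|\le\sqrt2\|\nabla\Phi_p\|$ and $S\le\sqrt{3/2}\,\|F\|$. Hence $|u\,\partial_u\Phi_p|\le4B/S$. By (6) and the choice of $S_0$,
$$m=-S\,\partial_S\Phi_p-u\,\partial_u\Phi_p\ge\frac{c_1}{2\log^2S}.$$
Since $S\le2(B/\epsilon)^{\ell+1}$, Lemma 12 gives $\|h_\ell\|\ge c\,(\epsilon\log^2(1/\epsilon))^{-\ell}$.

**The reduction.** We have $\|\nabla\Phi_p-\nabla\Phi_{p'}\|=|p-p'|/\sqrt2$. If $\rho$ is also a solution for $p'\in I$, the first inequality of Lemma 12 gives
$$|p-p'|\le\frac{2\sqrt2\,\epsilon}{\|h_\ell\|}\le C\epsilon^{\ell+1}\log^{2\ell}(1/\epsilon).$$
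Lemma 5 completes the proof. ■

Without any bound on the weights, the exponent still grows linearly with depth.

**Theorem 14** *For two or more classes there are $\rho_0$ and $\gamma$ such that, for small $\epsilon$,*
$$n(\epsilon,\infty)\ge c\,\epsilon^{-\ell-1}/\log^{2\ell+2}(1/\epsilon).$$

**Proof** Let $Q$ give mass $1/(k(k+1))$ to the input $2^{-k}e_1$, for $k\ge1$, always with label $1$. Put $S_j=F_1-F_j$ for $j\ge2$, and $S=\min_jS_j$. The loss is
$$\Phi=\mathbb E\log\Big(1+\sum_{j\ge2}e^{-tS_j}\Big).$$
Choose $\rho_0$ with $L_Q(\rho_0)\le0.3$, and let $\gamma=0.05$. Any solution for $Q$ has $S\ge1$, because $t\le1/2$ and $\log(1+e^{-1/2})>0.4$.

For $j\ge2$ the derivatives $\pi_j=\partial\Phi/\partial F_j$ are positive, and $m=\sum_jS_j\pi_j$. Take $j$ with $S_j=S$, and keep only the scale with $tS\in(1/4,1/2]$. This gives
$$\|\nabla\Phi\|\ge\pi_j\ge\frac c{S\log^2(2S)},\qquad m\ge\frac c{\log^2(2S)}.$$
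Lemma 12 now yields $S\log^{2\ell+2}(2S)\ge c\,\epsilon^{-\ell-1}$. So every solution for $Q$ satisfies
$$S\ge S_\epsilon:=c\,\epsilon^{-\ell-1}/\log^{2\ell+2}(1/\epsilon).$$

Let $Q'$ produce the example $(e_1,2)$ with probability $q=1/S_\epsilon$, and otherwise draw from $Q$. For small $\epsilon$ we have $L_{Q'}(\rho_0)\le0.35$. Every solution for $Q$ has $L_{Q'}\ge qS\ge1$, so $Q$ and $Q'$ have no common solution. Their $n$-fold products are within total variation distance $nq$. An algorithm that succeeds on both with probability $2/3$ must therefore have $nq\ge1/3$. ■

## Appendix E. The upper bound

**Theorem 15** *Under Assumption 1 or 2, for any $\rho_0$, $\gamma$ and $\Delta$, and for small $\epsilon$,*
$$n(\epsilon,10\Delta/\epsilon)\le C\epsilon^{-2\ell-2}\log(1/\epsilon).$$
*Under Assumption 1, this is achieved by $O(\epsilon^{-2\ell-2})$ steps of gradient descent on the training loss.*

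**Proof** Put $R=10\Delta/\epsilon$, and take $\epsilon$ small enough that $\|\rho_0\|+1\le2\Delta/\epsilon$. Let $\hat L$ be the mean loss on the sample.

**Case 1: Assumption 1.** Let $D$ denote differentiation in $\rho$. On the ball $\|\rho\|\le R$, the chain rule and induction on $i$ give
$$\|z_i\|\le CR^i,\qquad\|Dz_i\|\le CR^{i-1},\qquad\|D^2z_i\|\le CR^{2i-2}.$$
For the last bound, use $\|D^2z_{i+1}\|\le C(\|Dz_i\|+R\|Dz_i\|^2+R\|D^2z_i\|)$. Cross-entropy has bounded first and second derivatives in the logits. So for some $C_1$, the loss of any one example, its gradient and its Hessian are bounded on the ball by
$$C_1R^{\ell+1},\qquad C_1R^\ell,\qquad\beta:=C_1R^{2\ell},\tag{7}$$
respectively.

Take a net of the ball with mesh $R^{-\ell}n^{-1/2}$ and at most $(3R^{\ell+1}\sqrt n)^d$ points. Apply Hoeffding's inequality to the loss and to each gradient coordinate on the net, and extend to the ball using (7). With probability at least $2/3$, throughout the ball,
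$$|\hat L-L_P|\le CR^{\ell+1}\sqrt{\frac{\log(nR)}n},\qquad\|\nabla\hat L-\nabla L_P\|\le CR^\ell\sqrt{\frac{\log(nR)}n}.$$
When $n$ is a sufficiently large multiple of $\epsilon^{-2\ell-2}\log(1/\epsilon)$, these errors are at most $\gamma/2$ and $\epsilon/2$. We work on this event, on which $\hat L(\rho_0)\le2\Delta$.

Run gradient descent from $\rho_0$ with step size $1/\beta$, and stop when $\|\nabla\hat L\|\le\epsilon/2$. A step that starts in the ball of radius $R-1$ has length at most $1$, so (7) holds along it. By the descent lemma, it decreases $\hat L$ by at least
$$\frac{\|\nabla\hat L(\rho_t)\|^2}{2\beta}\ge\frac\epsilon4\|\rho_{t+1}-\rho_t\|.$$
The total decrease is at most $2\Delta$. By induction, the path has length at most $8\Delta/\epsilon$ and never leaves the ball of radius $R-1$.

Each step also decreases $\hat L$ by at least $\epsilon^2/(8\beta)$. So the method stops within $16\beta\Delta/\epsilon^2=O(\epsilon^{-2\ell-2})$ steps. At its output, $\|\nabla L_P\|\le\epsilon$ and $L_P\le L_P(\rho_0)+\gamma$.

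**Case 2: Assumption 2.** The loss of an example is locally Lipschitz and directionally differentiable in $\rho$. On the ball of radius $R$ it is bounded by $CR^{\ell+1}$, and its one-sided derivatives in unit directions $V$ are bounded by $CR^\ell$.

Regard these as two families of functions of the example, indexed by $\rho$ and by $(\rho,V)$. Both are definable in the real exponential field. That structure is o-minimal [19], and definable families in an o-minimal structure have finite VC dimension [10]. So both are VC-subgraph classes, with indices independent of $R$. For such a class bounded by $b$, the expected uniform deviation of sample means from expectations is at most $Cb/\sqrt n$ [18, Theorems 2.6.7 and 2.14.1].

Take $n\ge C\epsilon^{-2\ell-2}$. By Markov's inequality, with probability at least $2/3$,
$$|\hat L(\rho)-L_P(\rho)|\le\gamma/2,\qquad|\hat L'(\rho;V)-L_P'(\rho;V)|\le\epsilon/2$$
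for all $\|\rho\|\le R$ and all unit vectors $V$. Here dominated convergence allows us to take directional derivatives under the expectation.

Let $\hat\rho$ minimize $\hat L(\rho)+\frac\epsilon2\|\rho-\rho_0\|$. Comparison with $\rho_0$ gives $\hat L(\hat\rho)\le\hat L(\rho_0)$ and $\|\hat\rho-\rho_0\|\le4\Delta/\epsilon$. So $\hat\rho$ meets the loss and norm conditions of Definition 2.

Minimality also gives $\hat L'(\hat\rho;V)\ge-\epsilon/2$, and hence $L_P'(\hat\rho;V)\ge-\epsilon$, for every unit $V$. Let $g$ be the Clarke subgradient of $L_P$ at $\hat\rho$ of least norm. If $g\ne0$, take $V=-g/\|g\|$. Then
$$-\epsilon\le L_P'(\hat\rho;V)\le\max_{g'\in\partial L_P(\hat\rho)}\langle g',V\rangle=-\|g\|.$$
Thus $\|g\|\le\epsilon$, and $\hat\rho$ is an $(\epsilon,R)$-solution. ■
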